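# Optimal Formulas and Elicitation Bounds for Bayesian Updating of 2-monotone Capacities in Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lower envelope of the conditional probabilities determined by a 2-monotone prior capacity on $n\ge3$ hypotheses and a precise statistical model with $r$ outcomes. For conditioning events of positive lower probability, we show that the two-term formula of Coletti, Petturiti and Vantaggi can fail. We replace it by a minimum of Bayes ratios, indexed by permutations not depending on the prior, whose worst-case length is optimal: $\lfloor n^2/4\rfloor+1$ for $r=2$ and $\binom n2$ for $r\ge3$. We then determine how many values of the prior a deterministic sequential procedure must ask for, in the worst case, to find a lower conditional probability exactly. This number is $\Theta(n)$ for $r=2$ and $\frac12n\log_2n+O(n\log\log n)$ for $r\ge3$.

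**Keywords:** Bayesian updating, coherence, 2-monotone capacity, belief function, elicitation, query complexity.

## 1 Introduction

A 2-monotone prior capacity on $n$ hypotheses and a statistical model determine a set of full conditional probabilities. Inference on a conditional event $F|K$ rests on the lower envelope $\underline P(F|K)$ of this set. Since the capacity has $2^n-2$ free values, one wants an expression for $\underline P(F|K)$ that uses as few of them as possible.

When $F$ concerns only the hypotheses and $K$ is an observed event of positive lower probability, a single ratio of Choquet integrals suffices [19]; see [3] for imprecise likelihoods. Arbitrary conditional events are considered in [6] for prior belief functions, and in [16] for precise priors on arbitrary partitions. For a 2-monotone prior and an experiment with two outcomes, Theorem 4 of Coletti, Petturiti and Vantaggi [7] expresses $\underline P(F|K)$, when $\underline P(K)>0$, as the smaller of two ratios. Each is defined by an optimization over up to $n!$ extreme priors.

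On the computational side, $\underline P(F|K)$ is then the zero of a monotone function [18,13], as is usual in fractional programming [10,9]. When the linear subproblems are solved by sorting, one can search among the parameter values at which the order changes [4,15]. Applied to our problem, bisection over these values uses $n\log_2n+O(n)$ values of the prior.

The aim of this paper is to give an optimal form of Theorem 4 in [7], for precise models with any finite number $r$ of outcomes. We first show that the two-term formula can be wrong by an amount arbitrarily close to 1. The ideas just recalled give a correct formula (Theorem 1). We find its exact worst-case length, and prove that in nondegenerate cases none of its terms, and none of the prior values in it, can be dispensed with (Theorem 2).

Our main contribution concerns deterministic procedures that ask for prior values one at a time and return $\underline P(F|K)$ exactly; only the questions are counted. For $r=2$, the setting of [7], at most $31n$ values suffice and $n-1$ may be needed (Theorem 3). For $r\ge3$ the worst-case number is $\frac12n\log_2n+O(n\log\log n)$ (Theorem 4). Thus bisection can be improved by a logarithmic factor in the first case, and asymptotically by a factor of exactly two in the second. All the lower bounds already hold for belief functions.

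## 2 Framework of Reference

Let $\mathcal L=\{H_1,\dots,H_n\}$ and $\mathcal E=\{E_1,\dots,E_r\}$ be partitions of the sure event $\Omega$, with $n\ge3$ and $r\ge2$. Let $\mathcal A$ be the algebra they span and $\mathcal A^0=\mathcal A\setminus\{\emptyset\}$.

**Definition 1.** *A **full conditional probability** is a map $P:\mathcal A\times\mathcal A^0\to[0,1]$ such that each $P(\cdot|K)$ is a probability with $P(K|K)=1$, and $P(A\wedge B|K)=P(A|K)P(B|A\wedge K)$ whenever $A\wedge K\neq\emptyset$.*

A finite sequence of probabilities on $\mathcal A$, ending with the uniform probability $\upsilon$ on the atoms, generates a full conditional probability: to obtain $P(\cdot|K)$, condition the first member that is positive on $K$ (see [8]).

A *statistical model* $f$ assigns to each $H_i$ a probability $f(\cdot|H_i)$ on $\mathcal A$ with $f(H_i|H_i)=1$. For $r=2$ it amounts to a likelihood function $f(E_1|\cdot)$.

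We identify $S\subseteq[n]=\{1,\dots,n\}$ with $\bigvee_{i\in S}H_i$, and call $S$ *proper* if $\emptyset\ne S\ne[n]$. A *2-monotone capacity* is a monotone set function $\varphi$ with $\varphi(\emptyset)=0$, $\varphi([n])=1$ and
$$\varphi(S\cup S')+\varphi(S\cap S')\ge\varphi(S)+\varphi(S').$$
Its *core* $\mathcal P_\varphi$ consists of the probability vectors $p$ with $p(S)\ge\varphi(S)$ for all $S$.

For a permutation $\sigma$ of $[n]$, with *initial segments* $S^\sigma_j=\{\sigma(1),\dots,\sigma(j)\}$, put $p^\sigma_{\sigma(j)}=\varphi(S^\sigma_j)-\varphi(S^\sigma_{j-1})$. It is known [5,17] that $p^\sigma\in\mathcal P_\varphi$ and that, if $g_{\sigma(1)}\ge\dots\ge g_{\sigma(n)}$, the Choquet integral of $g\in\mathbb R^n$ satisfies
$$\oint g\,d\varphi=g_{\sigma(n)}+\sum_{j=1}^{n-1}\big(g_{\sigma(j)}-g_{\sigma(j+1)}\big)\varphi(S^\sigma_j)=p^\sigma\cdot g=\min_{p\in\mathcal P_\varphi}p\cdot g.\tag{1}$$
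To compute it, one needs $\varphi$ only on the proper *level sets* $\{i:g_i\ge y\}$.

A *belief function* is a capacity $\varphi(S)=\sum_{D\subseteq S}m(D)$, where the *masses* $m(D)$ of the non-empty sets are non-negative and sum to 1. It is 2-monotone, its masses depend linearly on its values, and
$$\oint g\,d\varphi=\sum_Dm(D)\min_Dg.\tag{2}$$

Let $\mathcal P$ be the set of full conditional probabilities that extend $f$ and whose prior $(P(H_i|\Omega))_i$ lies in $\mathcal P_\varphi$. Its lower envelope is $\underline P$, and $\underline P(K)=\underline P(K|\Omega)$. A member of $\mathcal P$ with prior $p$ has $P(\cdot|\Omega)=\mu_p:=\sum_ip_if(\cdot|H_i)$. Every $p\in\mathcal P_\varphi$ occurs, as the sequence $\mu_p,f(\cdot|H_1),\dots,f(\cdot|H_n),\upsilon$ shows.

## 3 2-monotone Prior Capacity and Finite Statistical Model

Fix $F|K\in\mathcal A\times\mathcal A^0$ and define, for $t\in[0,1]$,
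$$a_i=f(F\wedge K|H_i),\qquad b_i=f(F^c\wedge K|H_i),\qquad \ell_i(t)=(1-t)a_i-tb_i.$$
The lines $\ell_i$ have slopes in $[-1,0]$. By (1), $\underline P(K)=\oint(a+b)\,d\varphi$, so
$$\underline P(K)>0\iff\varphi(\{i:a_i+b_i>0\})>0.\tag{3}$$
In this case
$$\underline P(F|K)=\min_{p\in\mathcal P_\varphi}R(p),\qquad\text{where } R(p)=\frac{p\cdot a}{p\cdot(a+b)}.\tag{4}$$

For $r\ge3$, all non-negative pairs with $a_i+b_i\le1$ can occur: take logically independent partitions, $F=E_1$ and $K=E_1\vee E_2$.

For $r=2$, each $H_i$ contains at most two atoms, so $a_i+b_i=1$ or $a_ib_i=0$. All such pairs occur, with $F=E_1$ and $K\wedge H_i$ chosen among $H_i$, $E_1\wedge H_i$ and $E_2\wedge H_i$. In this case put $I_1=\{i:a_i+b_i=1\}$, $I_2=[n]\setminus I_1$ and $\theta_i=a_i-b_i$. Then
$$\ell_i(t)=\begin{cases}a_i-t&\text{if }i\in I_1,\\ \psi_t(\theta_i)&\text{if }i\in I_2,\end{cases}\qquad\text{where }\psi_t(\theta)=\begin{cases}(1-t)\theta&\text{if }\theta\ge0,\\ t\theta&\text{if }\theta<0.\end{cases}\tag{5}$$

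Theorem 4(i) in [7] asserts, for $r=2$, that two priors suffice in (4): one minimizing $p\cdot a$ and one maximizing $p\cdot b$, with ties broken by the other criterion. This is not so in general.

*Example 1.* Let $n=3$, let $E$ be logically independent of $\mathcal L$, and let $0<\varepsilon<\frac12$. Take $f(E|\cdot)=(\varepsilon^2,2\varepsilon^2,1-\varepsilon)$, $F=E$ and $K=E\vee H_2\vee H_3$, so that
$$a=(\varepsilon^2,2\varepsilon^2,1-\varepsilon),\qquad b=(0,1-2\varepsilon^2,\varepsilon).$$
Give mass $\varepsilon$ to $\{1,2\}$ and mass $1-\varepsilon$ to $\{1,3\}$. The core is defined by $p_2\le\varepsilon$ and $p_3\le1-\varepsilon$, and $\underline P(K)>0$.

The only minimizer of $p\cdot a$ is $(1,0,0)$, with ratio 1. The only maximizer of $p\cdot b$ is $(0,\varepsilon,1-\varepsilon)$, with ratio $(1-\varepsilon)^2+2\varepsilon^3$. Hence the two-term formula tends to 1 as $\varepsilon\to0$, whereas
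$$\underline P(F|K)\le R(1-\varepsilon,\varepsilon,0)=\frac{\varepsilon(1+\varepsilon)}{1+\varepsilon-\varepsilon^2}\longrightarrow0.$$

To obtain a correct formula, say that a pair $\{i,j\}$ *crosses* at $t$ if $\ell_i$ and $\ell_j$ are different lines and $\ell_i(t)=\ell_j(t)$. If $t$ is not a crossing point, let $\sigma_t$ sort the $\ell_i(t)$ in non-increasing order, identical lines being sorted by index. For $\alpha<\beta$, let $\Sigma(\alpha,\beta)$ be the set of these $\sigma_t$ with $t\in(\alpha,\beta)$, and let $c(\alpha,\beta)$ be the number of pairs crossing in $(\alpha,\beta)$. Neither depends on $\varphi$. Write
$$\Phi(t)=\oint\ell(t)\,d\varphi,\qquad t^*=\underline P(F|K).$$
The following lemma combines the generalized Bayes rule [18] with the sorting argument of [4].

**Lemma 1.** *Let $\underline P(K)>0$. Then $\Phi$ is strictly decreasing and $\Phi(t^*)=0$. If $t^*\in[\alpha,\beta]$ with $\alpha<\beta$, then*
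$$t^*=\min_{\sigma\in\Sigma(\alpha,\beta)}R(p^\sigma).$$
*The set $\Sigma(\alpha,\beta)$ has at most $c(\alpha,\beta)+1$ members, and together they have at most $c(\alpha,\beta)+n-1$ proper initial segments.*

*Proof.* By (1), $\Phi$ is the minimum over the core of the affine functions
$$p\cdot\ell(t)=(R(p)-t)\;p\cdot(a+b),$$
whose slopes are at most $-\underline P(K)$. With (4), this proves the first claim.

By continuity, some $\sigma\in\Sigma(\alpha,\beta)$ sorts $\ell(t^*)$ in non-increasing order. Then $p^\sigma\cdot\ell(t^*)=\Phi(t^*)=0$, so $R(p^\sigma)=t^*$. By (4), no other ratio is smaller.

When $t$ passes a crossing point, $\sigma_t$ changes by inverting exactly the pairs that cross there. This takes one adjacent transposition per pair, and each transposition replaces one initial segment. □

For each $i$ with $K\wedge H_i\neq\emptyset$ define
$$\rho_i=\begin{cases}a_i/(a_i+b_i)&\text{if }a_i+b_i>0,\\1&\text{if }a_i+b_i=0\text{ and }K\wedge H_i\subseteq F,\\0&\text{otherwise.}\end{cases}$$
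Let $\rho_-$ and $\rho_+$ be the least and the greatest $\rho_i$ with $a_i+b_i>0$. Put $\Sigma=\Sigma(\rho_-,\rho_+)$ if they exist and differ. Otherwise let $\Sigma$ consist of the identity alone.

**Theorem 1.** *For every statistical model, every 2-monotone prior $\varphi$ and every $F|K\in\mathcal A\times\mathcal A^0$:*

*(i) if $\underline P(K)>0$, then*
$$\underline P(F|K)=\min_{\sigma\in\Sigma}\frac{\sum_{j=1}^n f(F\wedge K|H_{\sigma(j)})\,[\varphi(S_j^\sigma)-\varphi(S^\sigma_{j-1})]}{\sum_{j=1}^n f(K|H_{\sigma(j)})\,[\varphi(S_j^\sigma)-\varphi(S^\sigma_{j-1})]};\tag{6}$$

*(ii) if $\underline P(K)=0$, then $\underline P(F|K)=\min\{\rho_i:K\wedge H_i\ne\emptyset\}$.*

*Proof.* Each $R(p)$ is a weighted mean of the $\rho_i$ with $a_i+b_i>0$. So (i) is immediate if $\rho_-=\rho_+$, and follows from Lemma 1 otherwise.

For (ii), every $P\in\mathcal P$ satisfies $P(F|K\wedge H_i)\ge\rho_i$, and $P(F|K)$ is a weighted mean of these conditional probabilities. Conversely, fix $i$ with $K\wedge H_i\neq\emptyset$, and take $p\in\mathcal P_\varphi$ with $\mu_p(K)=0$. Let $\nu$ be the unit mass on an atom of $K\wedge H_i$, chosen in $F^c$ if possible. The sequence
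$$\mu_p,\ f(\cdot|H_i),\ \nu,\ f(\cdot|H_1),\dots,f(\cdot|H_n),\ \upsilon$$
generates a member of $\mathcal P$ with $P(F|K)=\rho_i$. □

Part (ii) is essentially known (see Theorem 4(ii) in [7] and Theorem 3(ii) in [16]), and is included to cover all conditional events. The next theorem shows that (6) cannot be shortened. Put
$$T_2(n)=\lfloor n^2/4\rfloor+1,\qquad T_r(n)=\binom n2\quad\text{for }r\ge3.$$

**Theorem 2.** *The following statements hold:*

*(i) formula (6) has at most $T_r(n)$ terms and involves $\varphi$ on at most $T_r(n)+n-2$ proper sets;*

*(ii) suppose that the pairs $(a_i,b_i)$ are distinct and $\rho_-<\rho_+$, and let $\varphi$ range over the belief functions with $\underline P(K)>0$. Then every set of permutations for which (6) always holds contains $\Sigma$. Moreover, every family of sets on which the values of $\varphi$ always determine $\underline P(F|K)$ contains all the proper sets occurring in (6);*

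*(iii) for all $n\ge3$ and $r\ge2$, some model and conditional event satisfy the assumptions of (ii) and attain both bounds in (i).*

*Proof.* For (i) we may assume $\rho_-<\rho_+$. The lines of two indices attaining $\rho_-$ and $\rho_+$ have opposite signs on $(\rho_-,\rho_+)$, so $c(\rho_-,\rho_+)\le\binom n2-1$. If $r=2$, then by (5) a pair crossing in $(0,1)$ has one index in $I_1$ and one in $I_2$, so $c(\rho_-,\rho_+)\le\lfloor n^2/4\rfloor$. The counts in Lemma 1 give (i).

For (ii), let $t\in(\rho_-,\rho_+)$ not be a crossing point. The numbers $\ell_i(t)$ are distinct and take both signs. By (2), $\Phi(t)$ is linear in the masses, and equals $\ell_i(t)$ when all the mass is on $\{i\}$. Hence some belief function with all masses positive has $\Phi(t)=0$. For this function, $\underline P(K)>0$ and $t^*=t$.

Change its value slightly on a single proper initial segment of $\sigma_t$. The masses stay positive, while $\Phi(t)$ changes by (1). So $t^*$ changes, which proves the claim on families of sets.

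For the unperturbed function, suppose $R(p^\sigma)=t$, that is, $p^\sigma\cdot\ell(t)=\Phi(t)$. Summation by parts and (1) force $p^\sigma(S)=\varphi(S)$ for every initial segment $S$ of $\sigma_t$. Now $p^\sigma$ gives the mass of each set to its last element in the order $\sigma$. If some $i\notin S$ preceded some $j\in S$ in that order, we would have $p^\sigma(S)\ge\varphi(S)+m(\{i,j\})>\varphi(S)$. Thus $\sigma=\sigma_t$, which proves the claim on permutations.

For (iii) with $r=2$, take $\lfloor n/2\rfloor$ indices in $I_1$ with distinct $a_i\in(\frac13,\frac23)$. Take the others in $I_2$, with distinct $\theta_i\in(-\frac13,\frac13)$ of both signs. Comparing the lines at 0 and 1 shows that every mixed pair crosses in $(0,1)$.

For $r\ge3$, take the pairs $(\frac1{10},0)$ and $(0,\frac1{10})$, and $n-2$ distinct pairs with $a_i=b_i\in(\frac14,\frac12)$. Every two lines except the first two cross in $(0,1)$.

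In both cases $\rho_-=0$, $\rho_+=1$ and $c(0,1)=T_r(n)-1$. Small generic vertical translations of the lines with $a_ib_i>0$ make these crossing points distinct. Each crossing then replaces one initial segment. The new segment has not occurred before, since $\{t:\min_S\ell(t)>\max_{S^c}\ell(t)\}$ is an interval for every proper $S$. Both bounds are therefore attained. □

## 4 Sequential Elicitation with Two Outcomes

By Theorem 2, a list of questions about the prior that is fixed in advance may need quadratic length. We now let each question depend on the previous answers.

**Definition 2.** *An **elicitation procedure** for given $f$ and $F|K$ is a deterministic rule that asks for values $\varphi(S)$ one at a time and, for every 2-monotone $\varphi$, stops with the exact value $\underline P(F|K)$. Its **cost** is the largest number of distinct sets it asks about, over all $\varphi$. We denote by $Q_r(n)$ the least integer such that every $f$ and $F|K$, with $n$ hypotheses and $r$ outcomes, admit a procedure of at most that cost.*

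By (3) and Theorem 1(ii), one question detects and settles the case $\underline P(K)=0$. So in proving upper bounds we assume $\underline P(K)>0$.

Let $r=2$. Arrange $I_1$ and $I_2$ in two *lists*, by non-increasing $a_i$ and $\theta_i$ respectively. Let $A_j$ and $B_q$ be their initial segments of lengths $j,q\ge0$. Call a vector *ordered* if it is non-increasing along each list. By (5), every $\ell(t)$ is ordered.

The next lemma allows us to locate $t^*$ using a rounded version of $\ell(s)$, which may have far fewer level sets.

**Lemma 2.** *Let $0\le s-\eta<s+\eta\le1$, and let $g$ be ordered with $0\le\ell_i(s)-g_i\le\eta$ for all $i$. Let $e_q=\ell_i(s)-g_i$, where $i$ is the $q$-th element of the second list, and put*
$$Z=\oint g\,d\varphi+\sum_{q\ge1}e_q\big[\varphi(I_1\cup B_q)-\varphi(I_1\cup B_{q-1})\big].$$
*Then $\Phi(s+\eta)\le Z\le\Phi(s-\eta)$.*

*Proof.* Write $\varphi_{j,q}=\varphi(A_j\cup B_q)$, with value 0 if an index is $-1$, and set
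$$w_{jq}=\varphi_{j,q}-\varphi_{j-1,q}-\varphi_{j,q-1}+\varphi_{j-1,q-1}.$$
Monotonicity and 2-monotonicity give $w_{jq}\ge0$, and $w_{00}=0$. The belief function with mass $w_{jq}$ on $A_j\cup B_q$ agrees with $\varphi$ on all sets of this form. These include the level sets of every ordered vector $x$. So, by (1) and (2),
$$\oint x\,d\varphi=\sum_{(j,q)\neq(0,0)}w_{jq}\min\Big\{\min_{A_j}x,\ \min_{B_q}x\Big\},\tag{7}$$
where the minimum over the empty set is $+\infty$.

For $q\ge1$ we have $\sum_jw_{jq}=\varphi(I_1\cup B_q)-\varphi(I_1\cup B_{q-1})$. Setting $e_0=0$, we obtain
$$Z=\sum_{(j,q)\neq(0,0)}w_{jq}\min\Big\{e_q+\min_{A_j}g,\ \min_{B_q}\ell(s)\Big\}.$$
When finite, the first entry is within $\eta$ of $\min_{A_j}\ell(s)$. The lines of $I_1$ have slope $-1$, so this entry lies between $\min_{A_j}\ell(s+\eta)$ and $\min_{A_j}\ell(s-\eta)$. The second entry satisfies the corresponding bounds because all the lines are non-increasing. The claim follows from (7). □

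**Theorem 3.** *For every $n\ge3$,*
$$n-1\le Q_2(n)\le31n.$$
*The lower bound holds even if the prior is known to be a belief function.*

*Proof.* Take a model from Theorem 2(iii) and a belief function constructed in the proof of Theorem 2(ii). A procedure must ask about all $n-1$ proper initial segments of $\sigma_t$. Otherwise a perturbation would change $t^*$ without changing any answer.

*The procedure.* First ask for all the values $\varphi(I_1\cup B_q)$, which takes at most $n-1$ questions. Then proceed in stages, maintaining an interval $[\alpha,\beta]\ni t^*$, initially $[0,1]$.

At each stage put $s=(\alpha+\beta)/2$ and $\eta=(\beta-\alpha)/4$. Let $h,h_+,h_-$ be the largest integer powers of 2 such that
$$h\le\eta,\qquad(1-s)h_+\le\eta,\qquad sh_-\le\eta.$$
For $i\in I_1$, round $a_i$ down to a multiple $\tilde a_i$ of $h$, and put $g_i=\tilde a_i-s$. For $i\in I_2$, round $\theta_i$ down to a multiple $\tilde\theta_i$ of $h_+$ if $\theta_i\ge0$, and of $h_-$ otherwise, and put $g_i=\psi_s(\tilde\theta_i)$.

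The vector $g$ satisfies the assumptions of Lemma 2. Compute $Z$, asking about those proper level sets of $g$ whose values are not yet known. If $Z\ge0$, continue with $[s-\eta,\beta]$; otherwise continue with $[\alpha,s+\eta]$. By Lemmas 1 and 2, the new interval contains $t^*$.

The length shrinks by a factor $3/4$ at each stage, so eventually $(\alpha,\beta)$ contains at most one crossing point. Then $\Sigma(\alpha,\beta)$ has at most two members, and Lemma 1 gives $t^*$ with at most $2(n-1)$ final questions.

*Two properties of the rounding.* At a given stage, call an index *initial* (respectively, *terminal*) if it is the first (respectively, last) element of its list having its value of $g$.

(a) Distinct values of $g$ on the same list differ by more than $\eta/2$. This follows from the maximality of $h,h_+,h_-$.

(b) An initial or terminal index remains so at all later stages. Indeed, as the interval shrinks, $\alpha/\beta$ and $(1-\beta)/(1-\alpha)$ do not decrease. Hence $\eta$, $\eta/s$ and $\eta/(1-s)$ do not increase, and each rounding grid refines the previous one.

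*Counting the questions.* Fix a point $t_0$ of the last open interval that is not a crossing point. The proper level sets of $\ell(t_0)$ are counted among the final questions. Let $S$ be any other proper level set of $g$, at a stage with parameters $s,\eta$. Then $\min_S\ell(t_0)\le\max_{S^c}\ell(t_0)$.

Choose $i\in S$ attaining this minimum and last among the elements of $S$ in its list. Choose $i'\notin S$ attaining this maximum and first among the elements outside $S$ in its list. Then $i$ is terminal, $i'$ is initial, and $g_i>g_{i'}$. They belong to different lists, since otherwise (5) would give $\ell_i(t_0)>\ell_{i'}(t_0)$. Hence the pair $(i,i')$ determines $S$.

The function $D=\ell_{i'}-\ell_i$ is 1-Lipschitz, with $D(t_0)\ge0$ and $D(s)<\eta$. Consider the first stage at which $i$ is terminal and $i'$ is initial, and denote its data by $s',\eta',g'$. Then $\eta\le\eta'$, and both $t_0$ and $s$ are within $2\eta'$ of $s'$. Thus $-2\eta'\le D(s')<3\eta'$, and
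$$-3\eta'\le g'_{i'}-g'_i<4\eta'.\tag{8}$$

At that stage, either $i$ is terminal for the first time or $i'$ is initial for the first time. Charge $S$ to one such occurrence. There are at most $2n$ occurrences. For each of them, the possible partners in the other list have distinct values of $g'$. By (8) these values lie in an interval of length $7\eta'$, so by (a) there are at most 14 partners.

Including the question in (3), the cost is at most $1+3(n-1)+28n\le31n$. □

The charging argument is of the kind used for well-separated pair decompositions [2].

## 5 Sequential Elicitation with Three or More Outcomes

For $r\ge3$ the lines need not form two lists. We show that the problem then has the same leading cost as locating the zero of a sum of monotone functions, when each evaluation reveals only one summand.

The first lemma gives a search scheme for such sums. It reuses interior evaluations, an idea that comes from Fibonacci search [12] and its higher-order versions [1,14].

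**Lemma 3.** *Let $k\ge1$, $d\ge0$ and $M=k2^{d+1}$. Let $u_1,\dots,u_{2k-1}$ be non-increasing functions on $\{0,\dots,M\}$ whose sum $u$ satisfies $u(0)\ge0\ge u(M)$. Then $2k-1+kd$ evaluations of single summands, at points of $\{1,\dots,M-1\}$, suffice to find $j$ with $u(j)\ge0\ge u(j+2k)$.*

*Proof.* We maintain an interval with $u\ge0$ at its left end and $u\le0$ at its right end. In its interior we keep $2k-1$ distinct *markers*, one for each summand, at which that summand is known. Initially the markers divide $[0,M]$ into $2k$ gaps of length $2^d$.

Add the values at the markers. If the result is non-negative, then $u\ge0$ at the leftmost marker, and we discard the leftmost gap. Otherwise $u<0$ at the rightmost marker, and we discard the rightmost gap. In either case one marker becomes an endpoint. We move it to a new interior point, at the price of one evaluation.

A *round* starts with $2k$ equal gaps, numbered $1,\dots,2k$, and consists of $k$ such steps. When gap $\gamma$ is discarded on the left, the freed marker halves gap $\gamma+k$. When gap $\gamma$ is discarded on the right, the marker halves gap $\gamma-k$.

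After $x$ left steps and $y$ right steps, the remaining original gaps are $x+1,\dots,2k-y$, and the halved ones are $k-y+1,\dots,k+x$. If $x+y<k$, the gaps $x+1$, $k-y$, $k+x+1$ and $2k-y$ are all present and unhalved, so the next step is well defined. When $x+y=k$, exactly $k$ original gaps remain, and all are halved.

Thus a round produces $2k$ equal gaps of half the previous length. After $d$ rounds they have length 1. □

The second lemma shows that about half the summands must indeed be evaluated for each halving.

**Lemma 4.** *Let $N,d\ge1$ and $M=2^d$. There is a finite family $\mathcal U$ of tuples $\mathbf u=(u_1,\dots,u_N)$ of strictly increasing integer-valued functions on $[M]$ such that:*

*(i) for each $\mathbf u\in\mathcal U$, the sum $\sum_qu_q$ vanishes at a point $j(\mathbf u)$;*

*(ii) every deterministic rule that finds $j(\mathbf u)$ for all $\mathbf u\in\mathcal U$ asks for at least $dN/2$ values $u_q(j)$ in the worst case.*

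*Proof.* Identify $[M]$ with the binary words $x=x_1\dots x_d$ in lexicographic order, and write $x_{<h}=x_1\dots x_{h-1}$. For every word $v$ of length less than $d$, choose a bit $\xi_v$ and an index $q_v\in[N]$. Put
$$u_q(x)=\sum_{h=1}^d(N+2)^{d-h}\Big(x_h-N\,\xi_{x_{<h}}\,\mathbf 1[q=q_{x_{<h}}]\Big).$$
Let $\mathcal U$ consist of all the tuples so obtained.

Suppose that $x<x'$ first differ at position $h$. From $x$ to $x'$, the earlier terms do not change and the $h$-th term increases by $(N+2)^{d-h}$. The later terms change in total by at most
$$(N+1)\sum_{h'>h}(N+2)^{d-h'}=(N+2)^{d-h}-1.$$
So $u_q$ is strictly increasing. The sum over $q$ vanishes at the word $x^*$ defined recursively by $x_h^*=\xi_{x^*_{<h}}$. This proves (i).

For (ii), say that a question $(q,x)$ is *below* $v$ if $v$ is a prefix of $x$. An adversary leaves $(\xi_v,q_v)$ undecided, and answers as if $q\ne q_v$, until a question makes all $N$ indices appear among the questions below $v$. Before answering that question, the adversary sets $q_v$ equal to its index. It also chooses $\xi_v$ so that at least half the questions asked below $v$, including the current one, are below the word $v(1-\xi_v)$. Earlier answers remain valid, since $q_v$ had not been used below $v$.

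When the rule stops, each undecided $v$ can be given either bit, together with an index never used below it. If following the decided bits from the empty word led to an undecided word, two members of $\mathcal U$ with different zeros would fit all the answers. Hence all $d$ proper prefixes $v$ of $x^*$ are decided. For each of them, at least $N/2$ questions are below $v(1-\xi_v)$. These $d$ sets of questions are disjoint. □

**Theorem 4.** *For $r\ge3$, as $n\to\infty$ and uniformly in $r$,*
$$Q_r(n)=\tfrac12\,n\log_2n+O(n\log\log n).$$
*The lower bound holds even if the prior is known to be a belief function.*

*Proof.* Throughout, $n$ is large.

*Upper bound.* Put $k=\lceil\log_2n\rceil$, and let $d$ be the largest integer with $M=k2^{d+1}\le n/k^7$. Then $0\le d\le\log_2n$ and $M>n/(2k^7)$. Using quantiles of the crossing points, counted with multiplicity, choose
$$0=\tau_0\le\tau_1\le\dots\le\tau_M=1$$
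so that at most $n^2/M\le2nk^7$ pairs cross in each open interval $(\tau_{j-1},\tau_j)$.

By (1),
$$\Phi(t)=-1+\int_{-1}^1\varphi(\{i:\ell_i(t)\ge y\})\,dy,\tag{9}$$
and the integrand is non-increasing in $t$. We split this integral into $2k-1$ parts that are all cheap to evaluate.

For each $0<j<M$, at most $k^5$ points suffice to cut $(-1,1)$ into open intervals that each contain $\ell_i(\tau_j)$ for at most $n/k^5$ indices $i$. Using all these points together gives at most $Mk^5\le n/k^2$ open intervals $J$. The numbers $n_{J,j}=\operatorname{card}\{i:\ell_i(\tau_j)\in J\}$ satisfy
$$\sum_Jn_{J,j}\le n,\qquad\sum_Jn_{J,j}^2\le n^2/k^5.$$

Give the intervals independent uniform colours in $[2k-1]$. Hoeffding's inequality [11] states that a sum of independent variables, with ranges of lengths $c_J$, exceeds its mean by $\Delta>0$ or more with probability at most $\exp(-2\Delta^2/\sum_Jc_J^2)$. So, for fixed $j$ and $q$, the inequality
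$$\sum_{J\text{ of colour }q}n_{J,j}\le\frac n{2k-1}+\frac n{k^2}\tag{10}$$
fails with probability at most $e^{-2k}\le n^{-2}$. There are fewer than $n^2$ pairs $(j,q)$, so some colouring satisfies (10) for all of them. Fix such a colouring; this requires no information on $\varphi$.

For $0\le j\le M$ define
$$u_q(j)=-\frac1{2k-1}+\sum_{J\text{ of colour }q}\int_J\varphi(\{i:\ell_i(\tau_j)\ge y\})\,dy.$$
These functions are non-increasing. By (9) their sum is $\Phi(\tau_j)$, and $\Phi(0)\ge0\ge\Phi(1)$. For $0<j<M$, the integral over $J$ involves at most $n_{J,j}+1$ sets. So one evaluation of $u_q$ costs at most $n/(2k-1)+2n/k^2$ questions. By Lemma 3, we locate $t^*$ in some $[\tau_j,\tau_{j+2k}]$ at a cost of at most
$$(2k-1+kd)\Big(\frac n{2k-1}+\frac{2n}{k^2}\Big)\le\tfrac12n\log_2n+O(n).$$

We finish with full evaluations of $\Phi$, each costing at most $n-1$ questions. First, $\lceil\log_2(2k)\rceil$ of them locate $t^*$ between two consecutive points $\tau_j$. If these coincide, we are done. Otherwise, an evaluation at a median crossing point at least halves the number of pairs crossing in the current open interval. After $O(\log k)$ such evaluations at most $n$ pairs remain, and Lemma 1 gives $t^*$ with fewer than $2n$ further questions. This last part costs $O(n\log\log n)$.

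*Lower bound.* Now put $d=\lfloor\log_2(n/\log_2n)\rfloor$, $M=2^d$ and $N=n-M-2$, and take $\mathcal U$ from Lemma 4. We encode each $\mathbf u\in\mathcal U$ in a belief function, and then construct a single model in which $\underline P(F|K)$ reveals $j(\mathbf u)$.

Let $L$ be an integer exceeding every $|u_q(j)|$ in the family, and let $W=2L$. For $q\in[N]$ set
$$U_q(0)=0,\qquad U_q(j)=L+u_q(j)\quad(j\in[M]),\qquad U_q(M+1)=W.$$
The increments of these functions lie in $[1,W]$. Put $U_0\equiv0$ and
$$G(j,q)=\tfrac12W^{q-N-1}U_q(j).$$
For $j\in[M+1]$ and $q\in[N]$, the mixed differences of $G$ are
$$w_{jq}=\tfrac12W^{q-N-2}\Big(W\big[U_q(j)-U_q(j-1)\big]-\big[U_{q-1}(j)-U_{q-1}(j-1)\big]\Big)\ge0.$$
Their sum is $G(M+1,N)=\frac12$.

Split $[n]$ into a list of $M+1$ indices, a list of $N$ indices and one further index $o$. Let $A_j$ and $B_q$ be the initial segments of the two lists. Let $\varphi_{\mathbf u}$ have mass $w_{jq}$ on $A_j\cup B_q$ and mass $\frac12$ on $\{o\}$. For any $S$, if $j$ and $q$ are the largest indices with $A_j\subseteq S$ and $B_q\subseteq S$, then
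$$\varphi_{\mathbf u}(S)=G(j,q)+\tfrac12\mathbf 1[o\in S].\tag{11}$$
So every question about $\varphi_{\mathbf u}$ can be answered from at most one value $u_q(j)$.

To define the model, put
$$\varepsilon=\tfrac18W^{-N-1},\qquad\kappa=\varepsilon^{M+2},\qquad V=NL-\tfrac12,\qquad Y_q=\sum_{q'=q}^NW^{-q'}.$$
Since $W\ge2$, we have $Y_q<1$ and $8\varepsilon V\le1$. Let
$$(a_i,b_i)=\begin{cases}(\varepsilon^j,\varepsilon^j)&\text{if $i$ is the $j$-th element of the first list,}\\(\kappa Y_q,0)&\text{if $i$ is the $q$-th element of the second list,}\\(0,8\varepsilon\kappa V)&\text{if }i=o.\end{cases}$$
These pairs do not depend on $\mathbf u$, and $0<a_i+b_i\le1$. So they arise from a model with $r$ outcomes, and $\underline P(K)>0$.

For $m=0,\dots,M$, put $z_m=\varepsilon^{M+2-m}$ and $t_m=(1-z_m)/(2-z_m)$. The $t_m$ are strictly decreasing, and $\ell_i(t_m)/(1-t_m)=a_i-(1-z_m)b_i$. By (2),
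$$\frac{\Phi(t_m)}{\kappa(1-t_m)}=\sum_{j,q}w_{jq}\min\{\varepsilon^{j-m},Y_q\}-4\varepsilon V(1-z_m).$$
The terms with $j\le m$ add up to
$$\sum_{j\le m}\sum_qw_{jq}Y_q=\sum_qW^{-q}G(m,q)=4\varepsilon\sum_qU_q(m).$$
The sum of the terms with $j>m$ lies in $[0,\varepsilon/2]$, and so does $4\varepsilon Vz_m$. Therefore
$$\left|\frac{\Phi(t_m)}{\kappa(1-t_m)}-4\varepsilon\Big(\sum_qU_q(m)-V\Big)\right|\le\varepsilon.$$

The quantity $\sum_qU_q(m)-V$ equals $\frac12$ for $m=j(\mathbf u)$, and is at most $-\frac12$ for $m=j(\mathbf u)-1$. Thus $\Phi(t_{j(\mathbf u)})>0>\Phi(t_{j(\mathbf u)-1})$, and Lemma 1 gives
$$t_{j(\mathbf u)}<\underline P(F|K)<t_{j(\mathbf u)-1}.$$
Hence $\underline P(F|K)$ determines $j(\mathbf u)$. By (11) and Lemma 4, every procedure that is correct on the belief functions $\varphi_{\mathbf u}$ has cost at least
$$\frac{dN}2\ge\frac12\big(\log_2n-\log_2\log_2n-1\big)\Big(n-\frac n{\log_2n}-2\Big)=\tfrac12n\log_2n-O(n\log\log n).\qquad□$$

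Theorem 4 also applies to the lower posterior expectation of a random quantity $X:\mathcal L\to[0,1]$, given a single observed event $E$ with $\underline P(E)>0$. This expectation is the minimum in (4) for $a_i=f(E|H_i)X(H_i)$ and $b_i=f(E|H_i)(1-X(H_i))$, and all non-negative pairs with $a_i+b_i\le1$ arise in this way. So, with two outcomes, every lower conditional probability can be found from linearly many prior values, while a lower posterior expectation requires $(\frac12+o(1))\,n\log_2n$ of them in the worst case.
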